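# The Exact Gap–Cost Frontier for Steering No-External-Regret Agents in MFGs

Claude

*Autonomous unpublished manuscript*

## Abstract

Widmer, Huang and He (2025) steer a population in an unknown Mean-Field Game (MFG) with gap and cost both $\tilde O(\sqrt{TB})$, where $B$ bounds the agents' regret on every time interval. We determine how far this guarantee can be improved when $B$ bounds only their external regret. If $m$ transition rows are unknown and the budget is $C\in[B,T]$, the minimax steering gap is of order

$$\max\left\{\frac{TB}{C},\ \left(\frac{(TB)^{2^m}}{C}\right)^{1/(2^{m+1}-1)}\right\},$$

up to factors independent of $T$, $B$ and $C$. The two branches meet exactly at the known guarantee. Dividing its gap by $z$ multiplies the necessary cost by $z^{2^{m+1}-1}$, whereas a factor $z$ suffices under adaptive regret. With $\log_2\log_2T$ unknown rows, no budget improves the gap by more than logarithmic factors. The known guarantee itself holds under external regret alone, with polynomial dependence on the size of the game.

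## 1 INTRODUCTION

In the steering problem, a mediator pays learning agents to move them towards a desired behavior. Widmer, Huang and He (2025), henceforth WHH, study it in MFGs with unknown transitions. They bound both the mediator's lost utility (the *steering gap*) and its payments (the *steering cost*) by $\tilde O(\sqrt{TB})$. For the usual $B=\sqrt T$, this is $\tilde O(T^{3/4})$. They give no lower bound.

Their mediator changes its target as it learns. They therefore assume small *adaptive* regret, and motivate this by showing that Hedge can react slowly to a change of target. That example concerns one payment schedule, which leaves a question open:

> *What can the best mediator achieve in an unknown MFG if the agents guarantee only external regret?*

**Main contributions.**

- Firstly, in Sec. 4, we prove a lower bound for every number $m$ of unknown transition rows. Our agents convert the mediator's exploration payments into negative regret. Suitably normalized, this reserve is squared each time a row is explored.
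- Secondly, in Sec. 5, we match the bound for all MFGs with density-independent transitions and all Lipschitz utilities. The squaring disappears under adaptive regret, so one unknown row already separates the two assumptions.
- Thirdly, in Sec. 6, we recover the rate of WHH under external regret with polynomial constants, even if every row is unknown.

For $B=\Theta(\sqrt T)$, the tight rates are as follows.

| Unknown rows | 0 | 1 | 2 | 3 | fixed $m$ |
|---|---|---|---|---|---|
| Smallest gap, adaptive regret | $T^{1/2}$ | $T^{1/2}$ | $T^{1/2}$ | $T^{1/2}$ | $T^{1/2}$ |
| Smallest gap, external regret | $T^{1/2}$ | $T^{2/3}$ | $T^{5/7}$ | $T^{11/15}$ | $T^{\frac34-\frac1{4(2^{m+1}-1)}}$ |
| Cost of an attainable gap $T^{3/4}/z$, $z\ge1$, external regret | $zT^{3/4}$ | $z^3T^{3/4}$ | $z^7T^{3/4}$ | $z^{15}T^{3/4}$ | $z^{2^{m+1}-1}T^{3/4}$ |

### 1.1 Closely Related Work

**Steering No-Regret Learners.** Zhang et al. (2024) obtain total gap and cost $O(T^{3/4})$ in known games and show that a constant budget is insufficient. We borrow their device of letting agents play an equilibrium of the announced payments.

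Zhang et al. (2025) identify negative regret as an obstacle to learning a game through payments. They overcome it with a zero-sum formulation and with signals, assuming small regret for each signal. Yorulmaz and Başar (2026) likewise assume small regret within contexts chosen by the mediator. They also prove a sample complexity lower bound using a rarely reached node. The protocol of WHH has no signals or contexts. To our knowledge, the effect of negative regret on its minimax rates has not been determined.

**Learning with Limited Adaptivity.** For $C=T$, our rate is $T(B/T)^{1/(2-2^{-m})}$. The exponent $1/(2-2^{-m})$ is familiar from batched bandits (Perchet et al., 2016; Gao et al., 2019), where it comes from sampling noise and a limit on batches. Our mediator observes exact densities and may adapt in every round. Our algorithms use two standard exploration ideas: replanning only when a linear span grows (as in Li et al., 2008), and inverse-count bonuses (Ménard et al., 2021).

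## 2 PRELIMINARIES

**Mean-Field Games.** A model $M$ has $S$ states, $A$ actions, horizon $H$, an initial distribution, and density-independent transitions. Each distribution $\mathbb P_{M,h}(\cdot|s,a)$ is a *row*. Put $d=HSA$.

A Markov policy $\pi$ has a state-action density $\mu^\pi_M\in\Delta_{\mathcal S\times\mathcal A}^H\subset\mathbb R^d$. These densities form a polytope $\Psi_M$ whose vertices come from deterministic policies. The population density $\bar\mu\in\Psi_M$ is the average of the agents' densities. We write $M^*$ for the true model, and abbreviate $\Psi=\Psi_{M^*}$ and $\mu^\pi=\mu^\pi_{M^*}$.

**Deviation from a Policy.** Define the linear map

$$(D_\pi\mu)_h(s,a)=\pi_h(a|s)\sum_{a'}\mu_h(s,a')-\mu_h(s,a).$$

It does not depend on the model, and $D_\pi\mu_M^\pi=0$ for every $M$.

**Lemma 2.1** (WHH, Lemma 4.2). *For all $M$, $\pi$ and $\mu\in\Psi_M$, we have $\|\mu-\mu_M^\pi\|_1\le H\|D_\pi\mu\|_1$.*

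## 3 THE STEERING PROBLEM WITH EXTERNAL REGRET

### 3.1 Interaction Protocol

We use Scenario 1 of WHH, with no intrinsic reward and reward cap 1. In round $t\in[T]$:

1. The mediator selects $R^t:\Delta^H_{\mathcal S\times\mathcal A}\to[0,1]^d$.
2. The agents select policies, possibly after seeing $R^t$, and are paid according to $R^t(\bar\mu^t)$.
3. The mediator observes $\bar\mu^t$ and one sampled trajectory.

The mediator knows the initial distribution and every row outside a given set $\mathcal E\subseteq[H-1]\times\mathcal S\times\mathcal A$ of size $m$. Fully unknown transitions correspond to $m=(H-1)SA$.

### 3.2 Behavioral Assumption

**Assumption A** (No-External Regret). Each agent has regret at most $B$ against every $\mu\in\Psi$ on every initial interval $[1,t]$, $t\le T$. The mediator knows $B$ and $T$.

Any learner with worst-case regret $B$ at time $T$ has this property, since the rewards could vanish after time $t$ (cf. Zhang et al., 2025). Adaptive regret requires the bound on all intervals. Define

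$$\mathrm{Reg}_I(\mu)=\sum_{t\in I}\langle R^t(\bar\mu^t),\mu-\bar\mu^t\rangle,\qquad \mathrm{cr}_t(\mu)=B-\mathrm{Reg}_{[1,t]}(\mu).$$

We call $\mathrm{cr}_t(\mu)$ the *credit* against $\mu$: it is the regret that the population can still afford. Averaging Assumption A over the agents gives $\mathrm{cr}_t\ge0$ on $\Psi$.

### 3.3 Performance Metrics

The utility $U$ is known and $L_U$-Lipschitz in $\|\cdot\|_1$. With $U^*=\max_\Psi U$, the gap and cost are

$$\Delta_T=\sum_{t=1}^T\big(U^*-U(\bar\mu^t)\big),\qquad C_T=\sum_{t=1}^T\langle R^t(\bar\mu^t),\bar\mu^t\rangle.$$

Our bounds are expressed through

$$\Phi_m(B,C)=\max\Big\{TB/C,\ \big((TB)^{2^m}/C\big)^{1/(2^{m+1}-1)}\Big\}.$$

The second term attains the maximum when $C\ge\sqrt{TB}$, and the first does otherwise. Changing $B$ or $C$ by some factor changes $\Phi_m$ by at most that factor.

## 4 A LOWER BOUND UNDER MODEL UNCERTAINTY

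**The Hard Instance.** Fix $m\ge1$ and $p\in(0,1/4]$. Let $H=3$, with actions $0,\dots,m$ and states $o,g,s_0,\dots,s_m$. Agents start at $o$, and we call their first action their *arm*.

- Arm $i$ leads to $s_i$ with probability $p$.
- Taking action $i$ in $s_i$ at step 2 is called *probe $i$*.
- Probe 0 leads to the goal $g$ with probability $1/2$.
- In model $M_j$ with $j\ge1$, probe $j$ leads to $g$ surely. Model $M_0$ has no such probe.
- All remaining probability goes to $o$.

The models $M_0,\dots,M_m$ differ only in the rows of probes $1,\dots,m$. The utility values coordination on one arm and arrival at the goal:

$$U(\mu)=\max_i\mu_1(o,i)+\sum_a\mu_3(g,a).$$

It is convex and 1-Lipschitz.

**Theorem 4.1.** *Let $m\ge1$, $B\le\min\{C,T\}$ and $b:=2^{-m-2}B\ge6$. There is a choice of $p$ for which the following holds. Consider a possibly randomized mediator whose rewards are continuous in the density. Suppose $\mathbb E[C_T]\le C$ for every $M_j$ and every population satisfying Assumption A. Then for some such model and population,*

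$$\mathbb E[\Delta_T]\ge\frac{\Phi_m\big(b,\,4(m+1)C\big)}{46(m+1)}\ge2^{-O(m)}\,\Phi_m(B,C).$$

*If $b\ge20(m+2)\sqrt T$, continuity is unnecessary, and the agents neither communicate nor see $R^t$ before acting.*

Every mediator has $C_T\le3T$ on this instance. Take $C=3T$ and $m=\lceil\log_2\log_2T\rceil$. For $48\log_2T\le B\le T$, the gap is then $\tilde\Omega(\sqrt{TB})$ *regardless of cost*, in a game with $O(\log\log T)$ states and actions.

**Proof Sketch.** Suppose the mediator aims for gap $G$. Take $p\approx G/T$, so that it must find the best probe. With credit $\sigma$, the agents can refuse a probe for about $\sigma/p$ rounds. Meanwhile, the mediator must keep all but a fraction $\delta\approx Gp/\sigma$ of them on one arm.

The agents resist by keeping a fraction $\delta$ elsewhere. Each unit of regret against the favored arm then earns about $1/\delta$ units of credit against all other arms. The next probe therefore faces credit $\sigma/\delta\approx\sigma^2T/G^2$. In other words, $\sigma T/G^2$ has been squared. After $m$ probes, holding the agents on the best arm costs about $G(BT/G^2)^{2^m}$. The full proof, in Appx. A, covers mediators that do not explore in this order.

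**Remark 4.2** (Concave Utilities). The preference for coordination matters. Suppose $U$ is concave and continuously differentiable, with $\|\nabla U\|_\infty\le L_U$. Then the classical marginal-utility payment $\frac\lambda2(\mathbf 1+\nabla U(\mu)/L_U)$, $\lambda\le1$, gives $\Delta_T\le2L_UB/\lambda$ and $C_T\le\lambda HT$ without exploration.

## 5 STEERING ALONG THE OPTIMAL FRONTIER

**Holding a Target Policy.** We use a saturated version of the policy reward of WHH. Let $\phi(y)$ clip each coordinate of $dT\cdot y$ to $[-1,1]$, and set

$$F_\pi(\mu)=\tfrac14\mathbf 1-\tfrac18D_\pi^\top\phi(D_\pi\mu).$$

Since $\|D_\pi^\top y\|_\infty\le2\|y\|_\infty$, this continuous reward lies in $[0,\frac12]^d$. Since $D_\pi\mu^\pi=0$,

$$\langle F_\pi(\mu),\mu^\pi-\mu\rangle=\tfrac18\langle\phi(D_\pi\mu),D_\pi\mu\rangle\ge\tfrac18\max\{0,\|D_\pi\mu\|_1-1/T\}.\tag{1}$$

**Exploration by Sweeps.** Let $\mu_{\mathcal E}$ be the restriction of $\mu$ to $\mathcal E$. Let $V\subseteq\mathbb R^{\mathcal E}$ be the span of the restrictions observed so far. Round $t$ is *revealing* if $\bar\mu^t_{\mathcal E}\notin V$, so at most $m$ rounds are revealing.

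A model is *consistent* if it agrees with the mediator's prior knowledge and makes all observed densities feasible. An *optimistic pair* $(\pi,\hat M)$ maximizes $U(\mu^\pi_{\hat M})$ over policies and consistent models.

Fix an orthonormal basis of $V^\perp\subseteq\mathbb R^{\mathcal E}$, extended by zeros to $\mathbb R^d$. A *sweep of amplitude $\alpha$* treats each basis vector $w$ in turn. It posts $\frac14(\mathbf 1+w)$ for $\alpha$ rounds, $\frac14(\mathbf 1-w)$ for $2\alpha$ rounds, and $\frac14(\mathbf 1+w)$ for $\alpha$ rounds.

**Algorithm 1** (parameter $G$). Set $c=24(m+1)H$ and

$$\sigma_0=B,\qquad\sigma_{k+1}=4\sigma_k+c\,\sigma_k^2T/G^2,\qquad\lambda_k=\sigma_k/G.$$

In episode $k=0,1,\dots$:

1. Compute an optimistic pair $(\pi,\hat M)$.
2. Run sweeps of amplitudes $1,2,4,\dots$, up to the least power of two that is at least $\lambda_kT$. Add $\lambda_kF_\pi$ to every reward. After a revealing round, start episode $k+1$ immediately.
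3. If all sweeps finish without a revealing round, post $\lambda_kF_\pi$ in all remaining rounds.

**Theorem 5.1.** *Let $m\ge0$, $B\ge H$, $0<C\le T$ and $G=\Phi_m(5^mcB,C)$. Run Alg. 1 if $G\le T$, and pay nothing otherwise. Under Assumption A, deterministically,*

$$C_T\le C,\qquad\Delta_T\le43(m+1)L_UH\,G\le2^{O(m+1)}L_UH^2\,\Phi_m(B,C).$$

Thms. 4.1 and 5.1 determine the minimax gap for each fixed $m\geq 1$, with no logarithmic loss.

**Proof Sketch.** Until a revealing round, the population's return from a sweep is a known constant. The regret bound then limits what each comparator gains from either sign of $w$. Because amplitudes only double, sweeps increase the credit by at most a constant factor. The holding reward has size $\lambda_k$ and runs for $O(m\lambda_kT)$ rounds, which gives the quadratic term in $\sigma_{k+1}$. See Appx. B.

Under adaptive regret, earlier credit cannot be spent, and the second branch disappears.

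**Proposition 5.2.** *If the agents' adaptive regret is at most $B$, then for $0<C\le T$ some mediator guarantees $C_T\le C$ and $\Delta_T\le(m+1)L_UH(8HTB/C+3)$.*

The order $TB/C$ is necessary even with adaptive regret and a known model (Appx. A.4, Case 1). This also settles $m=0$.

## 6 STEERING WITH MANY UNKNOWN ROWS

On the first branch of the frontier, the factor $2^{O(m)}$ can be replaced by a polynomial, up to logarithms.

**Algorithm 2** (integer parameter $1\le n\le T$). Write $\Sigma_t=\sum_{\tau\le t}\bar\mu^\tau$.

1. In rounds $t\le n$, pay $B/(B+\Sigma_{t-1}(\xi))$ on each coordinate $\xi=(h,s,a)$.
2. Run a sweep of amplitude $n$. Restart it with the updated $V$ after each revealing round, until one sweep finishes without such a round.
3. Compute an optimistic pair $(\pi,\hat M)$, and post $(n/T)F_\pi$ from then on.

**Theorem 6.1.** *Let $B\ge H$ and $\Lambda=1+2d\ln(1+T)$. Under Assumption A, Alg. 2 guarantees, for every $m$,*

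$$C_T\le6Hd^2n,\qquad\Delta_T\le L_UH\big(11d^2n+40Hd\Lambda^2\,TB/n\big).$$

For $B\le T$, the choice $n=\lceil\sqrt{TB}\rceil$ recovers the rate of Thm. 5.1 of WHH without adaptive regret, though with a larger polynomial in $H,S,A$.

**Proof Sketch.** Step 1 produces an average density $\nu$ that approximately dominates every feasible density. Sweeps barely change the credit against $\nu$. Credit is affine and non-negative on $\Psi$, so this controls it everywhere. See Appx. C.

## 7 CONCLUSION

The guarantee of WHH lies at the corner of the external-regret frontier. Adaptive regret is unnecessary for attaining it, but greatly reduces the price of a smaller gap. Unlike the algorithm of WHH, ours need to know $B$, and they learn the transitions from the exact densities that the protocol provides. The frontier under sampled densities, and the optimal dependence of the constants on $m$, remain to be determined.

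## References

- Gao, Han, Ren and Zhou (2019). Batched multi-armed bandits problem. NeurIPS.
- Kakade and Langford (2002). Approximately optimal approximate reinforcement learning. ICML.
- Li, Littman and Walsh (2008). Knows what it knows: a framework for self-aware learning. ICML.
- Ménard, Domingues, Jonsson, Kaufmann, Leurent and Valko (2021). Fast active learning for pure exploration in reinforcement learning. ICML.
- Perchet, Rigollet, Chassang and Snowberg (2016). Batched bandit problems. Annals of Statistics.
- Widmer, Huang and He (2025). Steering no-regret agents in MFGs under model uncertainty. AISTATS; arXiv:2503.09309.
- Yorulmaz and Başar (2026). Learning and steering in incomplete-information games. arXiv:2611.07589.
- Zhang, Farina, Anagnostides, Cacciamani, McAleer, Haupt, Celli, Gatti, Conitzer and Sandholm (2024). Steering no-regret learners to a desired equilibrium. arXiv:2306.05221.
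- Zhang, Lin, Chen and Sandholm (2025). Learning a game by paying the agents. arXiv:2503.01976.
- Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. ICML.

## A PROOF OF THEOREM 4.1

The agents know the model and all use the same policy. Each agent's regret therefore equals the population's.

Write $x_i=\mu_1(o,i)$ and $v_i=\mu_2(s_i,i)/p\le x_i$. A density is *on arm $i$* if $x_i=1$. Every vertex of $\Psi$ is on some arm, so it suffices to bound regret against such densities. One round changes any regret by at most 3.

### A.1 Auxiliary Lemmas

**Lemma A.1.** *In $M_j$, the gap of a round is at least $1-\max_ix_i$. It is at least $p/2$ if $v_j=0$ or $x_j\le1-p$.*

*Proof.* In $M_0$, we have $U^*=1+p/2$, and the goal has mass $pv_0/2$. In $M_j$ with $j\ge1$, we have $U^*=1+p$, and the goal has mass $pv_j+pv_0/2$, where $v_0\le1-v_j$. In both cases,

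$$U^*-U(\mu)\ge(1-\max_ix_i)+\tfrac p2(1-v_j).$$

Only the claim for $x_j\le1-p$ remains. If $j$ attains the maximum, the first term is at least $p$. If some $i\ne j$ attains it, the sum is at least $1-x_i+\frac p2x_i\ge\frac p2$. ∎

**Lemma A.2** (Base Learner). *For each non-empty compact convex $K\subseteq\Psi$, some rule plays in $K$ and has $\mathrm{Reg}_I(\mu)\le b/4$ for all $\mu\in K$ and all intervals $I$ of its run. The rule depends on the model only through $K$.*

*Proof.* If $R^t$ is continuous, play the lexicographically least fixed point of $\mu\mapsto\mathrm{proj}_K(\mu+R^t(\mu))$. Fixed points exist by Brouwer's theorem. At such a point, the round's regret against every point of $K$ is non-positive.

If $b\ge20(m+2)\sqrt T$, use projected gradient ascent with a constant step size (Zinkevich, 2003). The squared diameter of $K$ is at most 6, and rewards have squared norm at most $d\le3(m+2)^2$. With step size $\sqrt{6/(dT)}$, the regret on every interval is at most $\sqrt{6dT}\le b/4$. ∎

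**Lemma A.3.** *Suppose the base learner runs on $K$ during $I$, and $(1-\delta)\mu+\delta\mu'\in K$ with $0<\delta\le1/4$. If $\mathrm{Reg}_I(\mu)\ge\theta\ge b$, then $\mathrm{Reg}_I(\mu')\le-\theta/(2\delta)$.*

*Proof.* Regret is affine in the comparator, so $\frac34\theta+\delta\,\mathrm{Reg}_I(\mu')\le b/4\le\theta/4$. ∎

### A.2 The Population

Fix $q\ge2$ and put $J=2^m$. For each integer *level* $\ell\ge1$, let

$$u_\ell=bq^{\ell-1},\qquad\delta_\ell=q^{-\ell}/8,\qquad n_\ell=\lceil u_\ell/(2p)\rceil.$$

In model $M_j$, the population passes through up to three stages.

**Stage I.** Initially $\ell=1$ and all arms are *closed*. The stage consists of phases. At the start of a phase, set

$$Q=\{\mu\in\Psi_{M_0}:v_i=0\text{ for every closed }i\}.$$

While $j$ is closed, replacing $M_0$ by $M_j$ does not change $Q$. Start a base learner on $\{\mu\in Q:\max_ix_i\le1-\delta_\ell\}$.

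Let $\rho_i$ be the largest regret, since the start of the phase, against a density in $Q$ on arm $i$. Set $\theta_i=u_\ell$ if $i$ is closed and $\theta_i=b$ if it is open. After each round:

- If the phase has lasted $n_\ell$ rounds, it *times out*.
- Otherwise, if $\rho_i\ge\theta_i$ for some $i$, the least such arm *triggers* the end of the phase. If it is closed, open it and move to level $\ell'=2\ell$. If it is already open, move to level $\ell'=\ell+1$.

For either kind of trigger,

$$u_{\ell'}=\theta_iq^\ell\ge2u_\ell.\tag{2}$$

After a time-out, or when arm $j$ opens, go to Stage III. Otherwise, once the level is at least $J$, go to Stage II with $u=u_J$.

**Stage II.** Run a base learner on $\{\mu\in\Psi:x_j\le1-p\}$. Go to Stage III once the regret on some interval within this stage reaches $u$ against some density on arm $j$.

**Stage III.** Run a base learner on $\Psi$.

### A.3 The Population Satisfies Assumption A

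Fix $\mu\in\Psi$ on arm $i$. Modify its policy at $s_i$ to avoid probe $i$, and call the resulting density $\mu^-$. Then $\mu^-\in Q$ in every phase. The returns of $\mu$ and $\mu^-$ differ by at most $2p$ per round, hence by at most $2pn_\ell\le u_\ell+1$ during a phase of level $\ell$. For such a phase, we have three bounds.

**(a)** If $i$ is closed, the regret against $\mu$ on any initial part of the phase is at most $(u_\ell+3)+(u_\ell+1)\le3u_\ell$.

**(b)** Suppose $i$ is closed and another arm $i'$ triggers. Apply Lemma A.3 to a density attaining $\rho_{i'}$ and to $\mu^-$. By (2), the regret against $\mu^-$ over the phase is at most $-\theta_{i'}/(2\delta_\ell)=-4u_{\ell'}$. The regret against $\mu$ is thus at most $-4u_{\ell'}+u_\ell+1\le-3u_{\ell'}$.

**(c)** If $i$ is open, then $\mu\in Q$. The regret on any initial part of the phase is at most $b+3\le2b$.

By (a), the cumulative regret against $\mu$ is at most $3b$ during the first phase. By (b), it is at most $-3u_\ell$ on entering any later level $\ell$ with $i$ closed. By (a), it then stays non-positive throughout that phase. Stage I has at most $J-1$ phases, so (c) bounds the cumulative regret throughout this stage by $3b+2b(J-2)$.

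If $i\ne j$, Stage II adds at most $b/4$. If $i=j$, it adds at most $u_J+3$ to a total of at most $-3u_J$. Stage III adds at most $b/4$. The regret therefore never exceeds $2Jb\le B$.

### A.4 Gap and Cost

Suppose Stage II ends. Apply Lemma A.3 with $\delta=p$ and with $\mu'$ on an arm other than $j$. It gives $\mathrm{Reg}_I(\mu')\le-u/(2p)$ for some interval $I$. Rewards are non-negative, so $\mathrm{Reg}_I(\mu')\ge-C_T$. Hence

$$\text{Stage II ends}\ \Longrightarrow\ C_T\ge u/(2p).\tag{3}$$

Put $C'=4(m+1)C$. By Markov's inequality,

$$\Pr[C_T\ge C'/2]\le\frac1{2(m+1)}.\tag{4}$$

**Case 1: $C'\le\sqrt{Tb}$.** Take $p=b/C'\le1/4$ and any $j$. Omit Stage I, and start Stage II with $u=b$. This population has regret at most $b+3+b/4\le B$ on *every* interval.

By (3) and (4), Stage II lasts all $T$ rounds with probability at least $3/4$. On that event, Lemma A.1 gives $\Delta_T\ge Tb/(2C')$, which equals $\Phi_m(b,C')/2$.

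The bound $Tb/(2C')$ uses neither the case hypothesis nor ignorance of $j$. With $m=1$, it proves the claim after Prop. 5.2.

**Case 2: $C'>\sqrt{Tb}$.** Take

$$q=2\big(C'/\sqrt{Tb}\big)^{2/(2J-1)},\qquad p=\sqrt{b/(qT)}.$$

Since $q\ge2$ and $b\le T/8$, we have $p\le1/4$.

Consider a reference run of Stage I in $M_0$ that stops only at a time-out, at a level of at least $J$, or at time $T$. Each opening doubles the level, so at most $m$ of the $m+1$ arms open. Some fixed arm $j$ therefore stays closed with probability at least $1/(m+1)$.

Now use the population of A.2 in $M_j$. While $j$ is closed, its Stage I rule is the reference rule, and its densities and trajectory laws are the same as in $M_0$. The two runs can thus be coupled to agree until $j$ opens or Stage I ends. With probability at least $1/(m+1)$, arm $j$ stays closed throughout Stage I. One of the following then occurs.

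1. A phase times out. By Lemma A.1, $\Delta_T\ge n_\ell\delta_\ell\ge b/(16pq)=pT/16$.
2. All $T$ rounds belong to Stages I and II. By Lemma A.1, $\Delta_T\ge pT/2$.
3. Stage II ends. By (3), $C_T\ge\frac12\sqrt{Tb}\,q^{J-1/2}\ge C'/2$.

By (4), with probability at least $1/(2(m+1))$,

$$\Delta_T\ge\frac{pT}{16}=\frac{\Phi_m(b,C')}{16\sqrt2}.$$

Since $\Delta_T\ge0$ and $32\sqrt2<46$, the theorem follows. ∎

## B PROOFS OF RESULTS IN SECTION 5

**Lemma B.1.** *Let $(\pi,\hat M)$ be an optimistic pair, let $V$ be the span when it is computed, and let $\mu\in\Psi$.*

*(i) If $\mu_{\mathcal E}\in V$, then $U^*-U(\mu)\le L_UH\|D_\pi\mu\|_1$.*

*(ii) If $|\langle w,\mu^\pi\rangle|\le\varepsilon$ for every basis vector $w$ of $V^\perp$, then $U^*-U(\mu)\le L_UH(\|D_\pi\mu\|_1+2m\varepsilon)$.*

*Proof.* For $y\in\mathbb R^{\mathcal E}$, put

$$\Gamma_hy=\sum_{s,a:\,(h,s,a)\in\mathcal E}y_h(s,a)\,(\mathbb P_{M^*,h}-\mathbb P_{\hat M,h})(\cdot|s,a).$$

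Observed densities satisfy the flow equations of both models, so each $\Gamma_h$ vanishes on $V$. Hence $\sum_h\|\Gamma_hy\|_1\le2\,\mathrm{dist}_1(y,V)$.

Let a policy have densities $\eta$ in $M^*$ and $\hat\eta$ in $\hat M$. Then $\eta_1=\hat\eta_1$, and the flow equations give

$$\|\eta_{h+1}-\hat\eta_{h+1}\|_1\le\|\eta_h-\hat\eta_h\|_1+\|\Gamma_h\eta_{\mathcal E}\|_1.$$

It follows that

$$\|\eta-\hat\eta\|_1\le2H\,\mathrm{dist}_1(\eta_{\mathcal E},V).\tag{5}$$

Since $M^*$ is consistent, $U^*-U(\mu)\le L_U\|\mu^\pi_{\hat M}-\mu\|_1$.

In case (i), (5) shows that $\mu\in\Psi_{\hat M}$. Apply Lemma 2.1 in $\hat M$.

In case (ii), the projection of $\mu^\pi_{\mathcal E}$ on $V^\perp$ has $\ell_1$-norm at most $m\varepsilon$. Apply (5) to $\pi$, then Lemma 2.1 in $M^*$. ∎

### B.1 Proof of Theorem 5.1

Each round has gap at most $2L_UH$, which settles the case $G>T$. Assume $G\le T$. Then $G\ge1$ and $\lambda_kT\ge1$. Episode indices are at most $m$, and the sweeps of episode $m$ are empty.

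**Steering Cost.** Put $z_k=5^{m-k}c\,\sigma_kT/G^2$. For $k<m$,

$$z_{k+1}\le\tfrac45z_k+\tfrac15z_k^2\le\max\{z_k,z_k^2\}.$$

By the choice of $G$,

$$c\lambda_mT=Gz_m\le\max\{Gz_0,\,Gz_0^{2^m}\}\le C.$$

In particular $\lambda_m\le1$, so all rewards lie in $[0,1]^d$.

The sweeps of episode $k$ take at most $16m\lambda_kT$ rounds. Also $\sum_{k<m}\lambda_k\le\lambda_m/3$, because $\lambda_{k+1}\ge4\lambda_k$. Therefore

$$C_T\le(16m/3+1/2)H\lambda_mT\le C.$$

**Credit.** We show by induction that the credit is at most $\sigma_k$ on all of $\Psi$ when episode $k$ starts. This holds for $k=0$.

Suppose it holds for episode $k$, whose first round is $t_0$. Let $w^\tau$ be the signed sweep vector in round $\tau$, with $w^\tau=0$ in Step 3. For $\mu\in\Psi$, define the following sums over $\tau\in[t_0,t]$:

$$X_t(\mu)=\lambda_k\sum_\tau\langle F_\pi(\bar\mu^\tau),\mu-\bar\mu^\tau\rangle,\quad Z_t(\mu)=\tfrac14\sum_\tau\langle w^\tau,\mu\rangle,\quad e_t=\tfrac14\sum_\tau\langle w^\tau,\bar\mu^\tau\rangle.$$

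Since credit stays non-negative, throughout the episode

$$\mathrm{Reg}_{[t_0,t]}(\mu)=X_t(\mu)+Z_t(\mu)-e_t\le\sigma_k.\tag{6}$$

Here $e_t=0$ unless $t$ is the revealing round that ends the episode. In that round, $|e_t|\le H/4\le\sigma_k$.

Suppose $y\ge0$ and $X_t(\mu)\ge-y$ throughout the sweeps. In a sweep of amplitude $\alpha$ that finishes without a revealing round, $Z_t(\mu)$ takes both values $\pm\frac\alpha4\langle w,\mu\rangle$ for each basis vector $w$. By (6),

$$\tfrac\alpha4|\langle w,\mu\rangle|\le\sigma_k+y.\tag{7}$$

The next sweep has amplitude $2\alpha$, and the first sweep has $|Z_t(\mu)|\le H/4$. Thus, throughout the episode,

$$|Z_t(\mu)|\le2(\sigma_k+y).\tag{8}$$

The holding reward pays at most $\lambda_kH/2$ per round, so $y=8mH\lambda_k^2T$ is valid for every $\mu$. If the episode ends in a revealing round, its regret against $\mu$ is at least

$$-y-2(\sigma_k+y)-\sigma_k.$$

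The new credit is at most $4\sigma_k+3y\le\sigma_{k+1}$, which completes the induction.

**Steering Gap.** For $\mu=\mu^\pi$, (1) allows $y=0$. Then (6) and (8) give $X_t(\mu^\pi)\le4\sigma_k$ throughout the episode. By (1), each episode satisfies

$$\sum_t\|D_\pi\bar\mu^t\|_1\le32G+1.$$

Lemma B.1(i) applies to the non-revealing rounds of Step 2. If Step 3 is reached, (7) with $\alpha\ge\lambda_kT$ lets us apply Lemma B.1(ii) with $\varepsilon=4G/T$. Adding at most $m$ revealing rounds of Step 2,

$$\Delta_T\le L_UH\big[(m+1)(32G+1)+8mG+2m\big]\le43(m+1)L_UHG.\qquad∎$$

### B.2 Proof of Proposition 5.2

Post $\lambda F_\pi$ with $\lambda=C/(HT)$, and recompute the optimistic pair after each revealing round. The cost is at most $C/2$. On each of the at most $m+1$ resulting intervals, adaptive regret and (1) give $\sum_t\|D_\pi\bar\mu^t\|_1\le8B/\lambda+1$. Apply Lemma B.1(i) to the non-revealing rounds, and charge $2L_UH$ for each revealing round. ∎

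## C PROOF OF THEOREM 6.1

Note that $m<d\le\Lambda$. Steps 1 and 2 take at most $n+4m(m+1)n\le5d^2n$ rounds. They cost at most $5Hd^2n$ and contribute at most $10L_UHd^2n$ to the gap. Step 3 costs at most $Hn/2$. It remains to bound the gap of Step 3, assuming it is reached.

**Step 1.** Use $y\le2\ln(1+y)$ for $y\in[0,1]$ and telescope in each coordinate. The total payment in this step is at most

$$2B\sum_\xi\ln\big(1+\Sigma_n(\xi)/B\big)\le B(\Lambda-1).$$

By Assumption A, every $\mu\in\Psi$ earns at most $B\Lambda$ in this step. The rewards are non-increasing in $t$, so

$$\sum_\xi\frac{n\,\mu(\xi)}{B+\Sigma_n(\xi)}\le\Lambda\qquad\text{for all }\mu\in\Psi.\tag{9}$$

The payment bound also gives $\mathrm{cr}_n(\nu)\le B\Lambda$ for $\nu=\Sigma_n/n\in\Psi$.

**Step 2.** Let $t_1$ be the last round before the sweep that finishes. Since $\nu_{\mathcal E}\in V$, the credit against $\nu$ changes only in revealing rounds, and by at most $H/4$ in each. Hence $\mathrm{cr}_{t_1}(\nu)\le2B\Lambda$.

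Consider the cumulative reward vector $\sum_{t\le t_1}R^t(\bar\mu^t)$. Step 1 contributes entries in $[0,n]$. Up to a multiple of $\mathbf 1$, each interrupted sweep contributes entries in $[-n/4,n/4]$. So any two entries differ by at most $dn$.

For this reward in $M^*$, let $\zeta_h(s,a)$ be the optimal value of $(h,s)$ minus the optimal action-value of $(h,s,a)$. Then $0\le\zeta\le Hdn$. Telescoping the Bellman equations shows that the return of $\mu\in\Psi$ falls short of the optimum by exactly $\langle\zeta,\mu\rangle$; this is the performance difference identity (Kakade and Langford, 2002). Therefore

$$\mathrm{cr}_{t_1}(\mu)=\min_\Psi\mathrm{cr}_{t_1}+\langle\zeta,\mu\rangle.$$

The minimum is non-negative. Taking $\mu=\nu$ gives $\zeta(\xi)\Sigma_n(\xi)\le2B\Lambda n$, and hence

$$\zeta(\xi)\big(B+\Sigma_n(\xi)\big)\le3HB\Lambda n.$$

By (9), every $\mu\in\Psi$ satisfies

$$\mathrm{cr}_{t_1}(\mu)\le2B\Lambda+3HB\Lambda^2\le\bar B:=5HB\Lambda^2.$$

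As in (7), the finished sweep gives $|\langle w,\mu\rangle|\le4\bar B/n$ for all $\mu\in\Psi$ and all basis vectors $w$. At its end, every credit has returned to its value at $t_1$.

**Step 3.** The credit bound and (1) give $\sum_t\|D_\pi\bar\mu^t\|_1\le8\bar BT/n+1$. By Lemma B.1(ii) with $\varepsilon=4\bar B/n$, the gap of this step is at most

$$L_UH\big(8(m+1)\bar BT/n+1\big)\le L_UH\big(40Hd\Lambda^2\,TB/n+1\big).$$

Adding the gap of Steps 1 and 2 proves the theorem. ∎
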